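\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\sgn}{\mathop{\rm sgn}}

\begin{document}

\title{Calculating the normalising constant of the matrix Bingham distribution with arbitrary multiplicities by a Pfaffian system of minimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Pfaffian system for the normalising constant of the real matrix Bingham distribution, for any number of columns and any multiplicities in the two parameter matrices. Its unknowns are indexed by contingency tables, and for one column it is the system of \cite{SK}. We prove that no smaller system exists; list all multiplicities for which the constant is a finite sum of exponentials with algebraic coefficients; obtain a minimal system for ${}_1F_1$ of a matrix argument on every diagonal region; and show that the system does not amplify relative errors along rays.
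\end{abstract}

\section{Introduction}

Let $1\le k\le p$ and let $X$ range over the Stiefel manifold of real $p\times k$ matrices with $X^\top X=I_k$. After orthogonal changes of coordinates, the matrix Bingham distribution has density
\[
 f(X|\theta,\kappa)=\frac{1}{C(\theta,\kappa)}
 \exp\Big(\sum_{u=1}^p\sum_{v=1}^k\theta_u\kappa_vX_{uv}^2\Big)
\]
with respect to the uniform probability measure. Put $\kappa_v=0$ for $k<v\le p$, $\Theta=\diag(\theta)$ and $K=\diag(\kappa)$. Then
\begin{align}
 C=\int_{O(p)}e^{T(H)}dH,\qquad T(H)=\tr(\Theta HKH^\top),
 \label{eq:C}
\end{align}
where $dH$ is the Haar probability measure. The choice $\kappa=(1,0,\ldots,0)$ gives the Bingham distribution on the sphere, and $\kappa=(1,\ldots,1,0,\ldots,0)$ gives the one on a Grassmann manifold.

Suppose that $\theta$ takes the distinct values $\phi_1,\ldots,\phi_q$ with multiplicities $d=(d_1,\ldots,d_q)$, and that $\kappa$ takes the distinct values $\lambda_1,\ldots,\lambda_r$ with multiplicities $m=(m_1,\ldots,m_r)$. We fix $d$ and $m$ and write the constant as $C(\phi,\lambda)$. Let $\mathcal N$ be the set of $q\times r$ tables $n=(n_{ia})$ of non-negative integers with row sums $d$ and column sums $m$, and let $R=|\mathcal N|$. Our main result, Theorems~\ref{th:pf} and~\ref{th:min}, is an explicit Pfaffian system of size $R$ for $C(\phi,\lambda)$, with a proof that this size is the smallest possible.

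For the sphere $R=q$, and the system is that of \citet[Theorems 1 and 3]{SK}, who used it in the holonomic gradient method of \cite{hgd}. Later exact methods, such as \cite{KS} and \cite{CT}, allow a linear term in the exponent but remain on the sphere. On Stiefel manifolds there are saddlepoint approximations \citep{KPW} and high-dimensional expansions \citep{BR}. If neither $\theta$ nor $\kappa$ has ties, the kernel of \cite{Dunkl} gives a system of size $p!$, studied recently by \cite{Mor}. That system is singular at ties, and $\kappa$ has ties whenever $k\le p-2$.

The same difficulty arises for the function ${}_1F_1$ of a matrix argument, which gives the Grassmann constant and the distribution of the largest root of a Wishart matrix. \cite{HNTT} obtain a Pfaffian system for distinct eigenvalues. \cite{Noro} treats repeated eigenvalues by l'H\^opital's rule and computer algebra; according to the manual of his package, the procedure is known to succeed for multiplicities up to 36, but not in general. Theorem~\ref{th:1F1} gives the system and the exact rank for all multiplicities.

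Section 2 recalls the holonomic gradient method and gives a criterion for minimality. Section 3 derives the Pfaffian equation, proves that it is minimal, and treats closed forms and ${}_1F_1$. Section 4 concerns initial values and error propagation, and Section 5 is a discussion. Two stationary phase calculations are in the appendices.

\section{Review of Pfaffian equations and holonomic rank}

A {\em Pfaffian equation} of size $N$ for a function $F(x)$ is a system
\[
 \partial_iG(x)=P_i(x)G(x),
\]
where the $P_i$ are $N\times N$ matrices of rational functions and $F$ is a linear combination of the entries of $G$ with rational coefficients. The holonomic gradient (HG) algorithm restricts the system to a curve and solves the resulting ordinary differential equation (ODE) from a point where $G$ is known.

The {\em holonomic rank} of $F$ is the dimension, over the field of rational functions, of the span of $F$ and all its partial derivatives. This span lies in the span of the entries of $G$, so $N$ is at least the rank. We bound the rank from below by counting exponentials in an asymptotic expansion. A scalar ODE will always be non-zero, linear and homogeneous, with rational coefficients.

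\begin{lemma}\label{le:order}
Let $T$ be a bounded real random variable and $D_1,\ldots,D_R$ distinct real numbers. Assume that for every integer $j\ge0$ there is an expansion to all orders
\begin{align}
 E[T^je^{\ii tT}]\sim\sum_{n=1}^Re^{\ii tD_n}t^{-\rho_n}
 \Big(\gamma_nD_n^j+\sum_{s\ge1}\gamma_{njs}t^{-s}\Big),\quad t\to+\infty,
 \label{eq:exp}
\end{align}
with $\rho_n$ real and $\gamma_n\ne0$. Then every ODE for $F(t)=E[e^{tT}]$ has order at least $R$.
\end{lemma}

\begin{proof}
The coefficients of such an expansion are unique. Indeed, if the zero function had a non-trivial expansion, the terms with the highest power of $t$ would give a non-zero trigonometric sum tending to zero. This is impossible, since such a sum has positive mean square.

Let $\sum_{j=0}^Np_j(t)F^{(j)}(t)=0$, where the $p_j$ are polynomials whose largest degree is $e$. Let $c_j$ be the coefficient of $t^e$ in $p_j$, and put $\chi(z)=\sum_jc_jz^j\not\equiv0$. Replace $t$ by $\ii t$ and insert (\ref{eq:exp}). The coefficient of $e^{\ii tD_n}t^{e-\rho_n}$ is $\ii^e\gamma_n\chi(D_n)$. Hence $\chi$ has $R$ distinct roots and $N\ge R$.
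\end{proof}

\begin{lemma}\label{le:ray}
Let $F(x,y)$ be an entire function of two vectors, where $y$ may be absent. Assume that for all real $(x,y)$ in a non-empty open set, $t\mapsto F(tx,y)$ satisfies no ODE of order less than $R$. Then $F$ has holonomic rank at least $R$.
\end{lemma}

\begin{proof}
Otherwise $\sum_{j<R}p_j(x,y)\vartheta^jF=0$, where $\vartheta=\sum_ix_i\partial_{x_i}$ and the polynomials $p_j$ are not all zero. Choose a point of the open set at which some $p_j$ is non-zero. On the line $(tx,y)$ the operator $\vartheta$ becomes $t\,d/dt$, and we obtain an ODE of order less than $R$.
\end{proof}

\section{Pfaffian equation for the matrix Bingham distribution}

\subsection{Generic case}

For a permutation $\sigma$ of $\{1,\ldots,p\}$ put
\[
 w_\sigma(H)=\sgn(\sigma)\det(H)\prod_{u=1}^pH_{u\sigma(u)},\qquad
 F_\sigma(\theta,\kappa)=\int_{O(p)}w_\sigma e^{T}dH.
\]
Since $\sum_\sigma w_\sigma=\det(H)^2=1$, the entire functions $F_\sigma$ sum to $C$. Permuting the columns of $H$ shows that all $w_\sigma$ have the same mean, so $F_\sigma(0,\kappa)=1/p!$.

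\begin{lemma}\label{le:generic}
Let $\sigma(uv)$ denote $\sigma$ with its values at $u$ and $v$ exchanged. If $\theta_1,\ldots,\theta_p$ are distinct, then
\begin{align}
 \frac{\partial F_\sigma}{\partial\theta_u}
 =\kappa_{\sigma(u)}F_\sigma+\sum_{v\ne u}\frac{F_{\sigma(uv)}-F_\sigma}{2(\theta_u-\theta_v)}.
 \label{eq:generic}
\end{align}
\end{lemma}

These are the equations of the Dunkl kernel. The weights $w_\sigma$ and the argument below are due to \cite{DM}, who work on the unitary group. \cite{Mor} suggested the orthogonal version on numerical evidence.

\begin{proof}
Put $M=HKH^\top$, so that $\partial T/\partial\theta_u=M_{uu}$. The $(u,\sigma(u))$ entry of $MH=HK$ gives
\begin{align}
 M_{uu}w_\sigma=\kappa_{\sigma(u)}w_\sigma-\sum_{v\ne u}M_{uv}g_v,
 \label{eq:MH}
\end{align}
where
\[
 g_v=\sgn(\sigma)\det(H)\,H_{v\sigma(u)}H_{v\sigma(v)}\prod_{s\ne u,v}H_{s\sigma(s)}.
\]
Let $L_{uv}$ be the infinitesimal rotation of rows $u$ and $v$, with $L_{uv}H_{vs}=H_{us}$ and $L_{uv}H_{us}=-H_{vs}$. Then
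\begin{align}
 L_{uv}T=-2(\theta_u-\theta_v)M_{uv},\qquad L_{uv}g_v=w_\sigma-w_{\sigma(uv)}.
 \label{eq:L}
\end{align}
Invariance of $dH$ gives $\int L_{uv}(g_ve^T)dH=0$, that is,
\[
 \int M_{uv}g_ve^TdH=\frac{F_\sigma-F_{\sigma(uv)}}{2(\theta_u-\theta_v)}.
\]
Now integrate (\ref{eq:MH}) against $e^TdH$.
\end{proof}

\subsection{Degenerate case}

Let $I_i$ be the set of positions of $\phi_i$ in $\theta$, and $J_a$ the set of positions of $\lambda_a$ in $\kappa$. The {\em type} of $\sigma$ is the table $n\in\mathcal N$ with $n_{ia}=|\{u\in I_i:\sigma(u)\in J_a\}|$. Define $G=(G_n)_{n\in\mathcal N}$ by
\[
 G_n(\phi,\lambda)=\int_{O(p)}w_ne^TdH,\qquad w_n=\sum_{\sigma\text{ of type }n}w_\sigma .
\]
Summing over the types, and counting the permutations of each type, we have
\[
 C=\sum_{n\in\mathcal N}G_n,\qquad
 G_n(0,\lambda)=\pi_n:=\frac{\prod_id_i!\prod_am_a!}{p!\prod_{i,a}n_{ia}!}.
\]
For $i\ne j$ and $a\ne b$, let $n'$ be obtained from $n$ by subtracting one from the cells $(i,a),(j,b)$ and adding one to the cells $(i,b),(j,a)$. Define constant $R\times R$ matrices by
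\begin{align}
 (Q_{ij}^{ab}g)_n=(n_{ib}+1)(n_{ja}+1)\,g_{n'}-n_{ia}n_{jb}\,g_n,
 \label{eq:Q}
\end{align}
where $g_{n'}=0$ if $n'\notin\mathcal N$. Put
\[
 Q_{ij}=\sum_{a\ne b}Q_{ij}^{ab},\qquad Q^{ab}=\sum_{i\ne j}Q_{ij}^{ab},\qquad Q=\sum_{i<j}Q_{ij},
\]
the first two sums being over ordered pairs.

\begin{theorem}\label{th:pf}
For all multiplicities $d$ and $m$, the vector $G$ satisfies
\begin{align}
 \partial_{\phi_i}G_n&=\Big(\sum_an_{ia}\lambda_a\Big)G_n
 +\sum_{j\ne i}\frac{(Q_{ij}G)_n}{2(\phi_i-\phi_j)},\label{eq:pf1}\\
 \partial_{\lambda_a}G_n&=\Big(\sum_in_{ia}\phi_i\Big)G_n
 +\sum_{b\ne a}\frac{(Q^{ab}G)_n}{2(\lambda_a-\lambda_b)}.\label{eq:pf2}
\end{align}
\end{theorem}

\begin{proof}
Keep the sets $I_i$ fixed, take $\theta$ with distinct entries, and sum (\ref{eq:generic}) over $u\in I_i$. The terms with $v\in I_i$ are antisymmetric in $(u,v)$ and cancel. What remains extends by continuity to the degenerate $\theta$, where it reads
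\[
 \partial_{\phi_i}F_\sigma=\Big(\sum_{u\in I_i}\kappa_{\sigma(u)}\Big)F_\sigma
 +\sum_{j\ne i}\sum_{u\in I_i,\,v\in I_j}\frac{F_{\sigma(uv)}-F_\sigma}{2(\phi_i-\phi_j)}.
\]
Sum this over $\sigma$ of type $n$. The first term gives the first term of (\ref{eq:pf1}).

For the second term, fix $j,a,b$ and consider the triples $(\sigma,u,v)$ with $\sigma$ of type $n$, $u\in I_i$, $v\in I_j$, $\sigma(u)\in J_a$ and $\sigma(v)\in J_b$. If $a=b$, the map $(\sigma,u,v)\mapsto(\sigma(uv),u,v)$ permutes these triples, so they contribute zero. If $a\ne b$, each $\sigma$ occurs in $n_{ia}n_{jb}$ triples. The same map is then a bijection onto the triples $(\sigma',u,v)$ with $\sigma'$ of type $n'$, $u\in I_i$, $v\in I_j$, $\sigma'(u)\in J_b$ and $\sigma'(v)\in J_a$. Each $\sigma'$ occurs in $(n_{ib}+1)(n_{ja}+1)$ of those. The numerators therefore sum to $(Q_{ij}^{ab}G)_n$, which proves (\ref{eq:pf1}).

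The substitution $H\mapsto H^\top$ exchanges $\theta$ with $\kappa$, $w_\sigma$ with $w_{\sigma^{-1}}$, and $n$ with $n^\top$. It turns (\ref{eq:pf1}) into (\ref{eq:pf2}).
\end{proof}

The matrices $Q_{ij}$, $Q^{ab}$ and $Q$ have non-negative off-diagonal entries. Their column sums vanish, because
$\sum_n(Q_{ij}^{ab}g)_n=\sum_n(n_{ib}n_{ja}-n_{ia}n_{jb})g_n$
is antisymmetric both in $(a,b)$ and in $(i,j)$. Hence the gradient needed for likelihood estimation is
\begin{align}
 \partial_{\phi_i}C=\sum_{n,a}n_{ia}\lambda_aG_n,\qquad
 \partial_{\lambda_a}C=\sum_{n,i}n_{ia}\phi_iG_n .
 \label{eq:grad}
\end{align}
Put $D_n=\sum_{i,a}n_{ia}\phi_i\lambda_a$ and $D=\diag(D_n)$. Since $Q_{ij}=Q_{ji}$, the function $\bar G(t)=G(t\phi,\lambda)$ satisfies
\begin{align}
 \frac{d\bar G}{dt}=\Big(D+\frac{Q}{2t}\Big)\bar G,\qquad\bar G(0)=\pi .
 \label{eq:ray}
\end{align}
No differences of parameters occur in the denominators of this equation.

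\begin{example}
Take $\lambda=(1,0)$ and $m=(1,p-1)$. A table is determined by the row $i$ containing the unit of the first column, and $G_i=\partial_{\phi_i}C$ by (\ref{eq:grad}). Equation (\ref{eq:pf1}) becomes
\[
 \partial_{\phi_i}G_j=\frac{d_jG_i-d_iG_j}{2(\phi_i-\phi_j)}\ \ (j\ne i),\qquad
 \partial_{\phi_i}G_i=G_i-\sum_{j\ne i}\frac{d_jG_i-d_iG_j}{2(\phi_i-\phi_j)},
\]
which is the system in Theorem 3 of \cite{SK}.
\end{example}

\begin{example}
Let $k<p$ and let $\kappa_1,\ldots,\kappa_k$ be distinct and non-zero. Then $R=p!/(p-k)!$ if $\theta$ has no ties, while $R=q^k$ if all $d_i\ge k$. For $p=100$ and $k=q=3$ these numbers are $970200$ and $27$. In general $R\le(p+1)^{(q-1)(r-1)}$.
\end{example}

\begin{remark}
The matrices (\ref{eq:Q}) are known in other settings. Up to normalisation they are those of the Knizhnik--Zamolodchikov and dynamical equations on a tensor product of symmetric powers \citep{TV}, and $Q$ generates the random transposition chain on contingency tables \citep{Simper}.
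\end{remark}

\subsection{Minimality}

For real $\phi$ and $\lambda$, the numbers of concordant and discordant pairs in a table are
\[
 \ell_n^-=\sum_{\phi_i<\phi_j,\ \lambda_a<\lambda_b}n_{ia}n_{jb},\qquad
 \ell_n^+=\sum_{\phi_i<\phi_j,\ \lambda_a>\lambda_b}n_{ia}n_{jb}.
\]
The next lemma is a case of the stationary phase analysis of \cite{DKV}. Appendix~\ref{ap:A} derives it in our notation.

\begin{lemma}\label{le:sp}
Let $\phi$ and $\lambda$ be real, each with distinct entries. There are finite non-zero positive measures $\omega_n$ on $O(p)$, supported in $\{T=D_n\}$, such that for every smooth $\psi$, as $t\to\pm\infty$,
\[
 \int\psi e^{\ii tT}dH\sim\sum_{n\in\mathcal N}
 \frac{e^{\ii tD_n\pm\ii\pi(\ell_n^+-\ell_n^-)/4}}{|t|^{(\ell_n^++\ell_n^-)/2}}
 \Big(\int\psi\,d\omega_n+\sum_{s\ge1}c^\pm_{ns}(\psi)|t|^{-s}\Big).
\]
\end{lemma}

\begin{theorem}\label{th:min}
For all multiplicities $d$ and $m$ the following hold.
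\begin{enumerate}
\item[(a)] If $\phi,\lambda$ are real and the numbers $D_n$ are distinct, the least order of an ODE for $t\mapsto C(t\phi,\lambda)$ is $R$.
\item[(b)] The holonomic rank of $C(\phi,\lambda)$ is $R$. Thus no Pfaffian equation for $C$ is smaller than that of Theorem~\ref{th:pf}.
\item[(c)] Fix a real $\lambda$ for which the vectors $n\lambda$, $n\in\mathcal N$, are distinct. Then $C$ has rank $R$ as a function of $\phi$ alone.
\end{enumerate}
\end{theorem}

The condition in (c) excludes finitely many hyperplanes. It is automatic if $r=2$, that is, for spheres and Grassmann manifolds, and also if all $d_i=1$.

\begin{proof}
The upper bounds follow from Theorem~\ref{th:pf} and (\ref{eq:ray}). Lemma~\ref{le:sp} with $\psi=T^j$ gives (\ref{eq:exp}) with $|\gamma_n|=\omega_n(O(p))>0$, so Lemma~\ref{le:order} proves (a). The $D_n$ are distinct polynomials in $(\phi,\lambda)$, and under the condition in (c) they are distinct polynomials in $\phi$. In both cases (a) applies on a non-empty open set, and Lemma~\ref{le:ray} gives the lower bound.
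\end{proof}

\begin{example}
A degenerate system can be reducible, so Theorem~\ref{th:min} is not a consequence of irreducibility. Take $d=m=(2,2)$ and $\phi=\lambda=(1,0)$, and index the tables by $n_{11}=0,1,2$. Then
\[
 D=\diag(0,1,2),\qquad Q=\begin{pmatrix}-4&1&0\\4&-2&4\\0&1&-4\end{pmatrix}.
\]
Elimination in (\ref{eq:ray}) shows that $u=t\,(te^{-t}C(t\phi,\lambda))'$ satisfies the second order equation $u''=u$. Hence
$C(t\phi,\lambda)=t^{-1}e^t\int_0^ts^{-1}\sinh s\,ds$. This function nevertheless requires an equation of order three.
\end{example}

\begin{remark}\label{re:res}
The condition in (c) cannot be dropped. Let $d=(2,2)$, $m=(1,1,1,1)$ and $\lambda_1+\lambda_4=\lambda_2+\lambda_3$. Let $n$ and $n^*$ have first rows $(1,0,0,1)$ and $(0,1,1,0)$. By (\ref{eq:ray}), the entire function $u=\bar G_n-\bar G_{n^*}$ satisfies $u'=(D_n-2/t)u$, so it vanishes. The rank in $\phi$ is thus at most $5$, whereas $R=6$.
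\end{remark}

\subsection{Closed forms}

On the sphere, the case $d_1=\cdots=d_q=2$ is the complex Bingham distribution, whose constant is a finite sum of exponentials \citep{Kent}. We say that $C(\phi,\lambda)$ has a {\em closed form} if it is a finite sum $\sum_sA_se^{B_s}$, where the $A_s$ are algebraic functions and the $B_s$ are polynomials in $(\phi,\lambda)$. If $q=1$ or $r=1$, then $C$ is a single exponential.

\begin{theorem}\label{th:closed}
Let $q,r\ge2$. Then $C$ has a closed form if and only if, possibly after exchanging $d$ and $m$, one of the following holds:
\begin{enumerate}
\item[(i)] $r=2$, $\min(m_1,m_2)=1$ and every $d_i$ is even;
\item[(ii)] $q=r=2$, both $d_i$ are even and both $m_a$ are odd.
\end{enumerate}
\end{theorem}

Sufficiency comes from classical densities. For necessity we need a lemma.

\begin{lemma}\label{le:odd}
Assume that $C$ has a closed form. If two positive cells of a table in $\mathcal N$ lie in different rows and different columns, then their sum is odd.
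\end{lemma}

\begin{proof}
After collecting terms, we may assume that the $B_s$ are distinct and vanish at the origin. Their exponentials are then linearly independent over the algebraic functions. Since $C$ is single-valued, so is each $A_s$, and hence $A_s$ is rational.

Prescribe any orderings of the $\phi_i$ and of the $\lambda_a$. Choose a real point with these orderings at which the $D_n$ are distinct and no denominator of an $A_s$ vanishes. Collecting terms again, we get
$F(t):=C(t\phi,\lambda)=\sum_sA_s(t)e^{B_s(t)}$, with non-zero rational $A_s(t)$ and distinct polynomials $B_s(t)$ vanishing at $0$.

By Theorem~\ref{th:min}(a), the functions $F,\ldots,F^{(R-1)}$ span the same space over $\mathbb C(t)$ as the $\bar G_n$. Thus $\bar G=\sum_sg_se^{B_s}$ with rational vectors $g_s$. The entries of $g_s$ sum to $A_s$, so $g_s\neq0$. By linear independence each summand solves (\ref{eq:ray}), which gives
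\[
 (B_s'I-D)g_s=\frac{Qg_s}{2t}-g_s'=O(\|g_s\|/t),\qquad t\to\infty.
\]
This forces $B_s'$ to be a constant and an eigenvalue of $D$. Therefore $F(t)=\sum_nA_n(t)e^{tD_n}$ with rational $A_n$.

Compare $F(\ii t)$ with Lemma~\ref{le:sp} for $\psi=1$. By uniqueness of the expansion,
\[
 A_n(\ii t)\sim c_ne^{\pm\ii\pi(\ell_n^+-\ell_n^-)/4}|t|^{-\rho},\qquad t\to\pm\infty,
\]
where $c_n>0$ and $\rho=(\ell_n^++\ell_n^-)/2$. A rational function has the same leading monomial at both ends of the line. So $\rho$ is an integer and
$(-1)^\rho=e^{\ii\pi(\ell_n^+-\ell_n^-)/2}=(-1)^{\rho-\ell_n^-}$. We conclude that $\ell_n^-$ is even, for every table and all orderings.

Now let $n_{ia},n_{jb}\ge1$ with $i\ne j$ and $a\ne b$. Choose orderings in which $\phi_j$ immediately follows $\phi_i$ and $\lambda_b$ immediately follows $\lambda_a$. Passing from $n$ to $n'$ changes a contiguous $2\times2$ block and keeps its row and column sums. The number of concordant pairs with a cell outside the block is therefore unchanged. Hence
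\[
 \ell_n^--\ell_{n'}^-=n_{ia}n_{jb}-(n_{ia}-1)(n_{jb}-1)=n_{ia}+n_{jb}-1,
\]
and this number is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closed}]
Assume a closed form. We repeatedly use the fact that a non-negative integer array whose margins do not exceed $d$ and $m$ can be increased to a table in $\mathcal N$.

If $q,r\ge3$, some table has $n_{11},n_{22},n_{33}\ge1$. Three integers cannot have all pairwise sums odd, so this contradicts Lemma~\ref{le:odd}. By symmetry we may assume $r=2$ and $m_1\le m_2$. There are three cases.

Let $m_1=1$. For each $j$, take $i\ne j$ and the table with $n_{i1}=1$. It has $n_{j2}=d_j$, so $d_j$ is even. This is (i).

Let $m_1\ge2$ and $q=2$. A table with $n_{11},n_{22}\ge1$ shows that $n_{11}-n_{22}=d_1-m_2$ is odd. A table with $n_{12},n_{21}\ge1$ shows that $d_1-m_1$ is odd. Thus $p$ is even and $d_1\equiv d_2\not\equiv m_1\equiv m_2\pmod2$. This is (ii), up to exchange.

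Let $m_1\ge2$ and $q\ge3$. If all $d_i=1$, a table with $n_{11}=n_{22}=1$ contradicts the lemma. Otherwise we may assume $d_1\ge2$, and some table has $n_{11},n_{12},n_{22},n_{31}\ge1$. Move one unit from $(1,2)$ to $(1,1)$ and one from $(3,1)$ to $(3,2)$. The sum $n_{11}+n_{22}$ changes parity, which again contradicts the lemma.

Conversely, iterated integration shows that a polynomial times the exponential of a linear function has a closed-form integral over a simplex. In case (i), $T$ is an affine function of the variables $\sum_{u\in I_i}x_u^2$, where $x$ is uniform on the sphere. These have the Dirichlet distribution with the integer parameters $d_i/2$, whose density is a polynomial.

In case (ii), relabel so that $d_1$ is the smallest of the four multiplicities. Then $m_1-d_1$ and $m_2-d_1$ are positive and odd. Let $H_{11}$ be the $I_1\times J_1$ block of $H$ and $U=H_{11}H_{11}^\top$. Up to an additive bilinear form in $(\phi,\lambda)$, we have $T=(\phi_1-\phi_2)(\lambda_1-\lambda_2)\tr U$. The matrix $U$ has a matrix beta distribution, and its ordered eigenvalues have density proportional to
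\[
 \prod_sx_s^{(m_1-d_1-1)/2}(1-x_s)^{(m_2-d_1-1)/2}\prod_{s<s'}(x_s-x_{s'})
\]
on the simplex $1>x_1>\cdots>x_{d_1}>0$ \citep[Section 3.3]{Muirhead}. This is also a polynomial.
\end{proof}

\subsection{The function ${}_1F_1$ on diagonal regions}

Let $Y$ be the $h\times h$ diagonal matrix in which $y_i$ appears $d_i$ times, where $i=1,\ldots,q$ and $h=\sum_id_i$. For real $\alpha,\beta>(h-1)/2$, let $\mu$ be the matrix beta distribution on $\{0<U<I_h\}$, with density proportional to
$\det(U)^{\alpha-(h+1)/2}\det(I-U)^{\beta-(h+1)/2}$. Euler's integral \citep[Section 7.4]{Muirhead} is
\[
 F(y):={}_1F_1(\alpha;\alpha+\beta;Y)=\int e^{\tr YU}d\mu(U).
\]
Form $Z$ from variables $z_i$ as $Y$ is formed from the $y_i$. For integer vectors $\nu$ with $0\le\nu_i\le d_i$, define $w_\nu$ and $G_\nu$ by
\begin{align}
 \det(I-U+ZU)=\sum_\nu w_\nu(U)\prod_iz_i^{\nu_i},\qquad
 G_\nu(y)=\int w_\nu e^{\tr YU}d\mu .
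 \label{eq:wnu}
\end{align}
Putting $Z=I$ shows that $F=\sum_\nu G_\nu$. We identify $\nu$ with the $(q+1)\times2$ array $n$ whose rows are
\[
 (\nu_i,\ d_i-\nu_i)\quad(1\le i\le q),\qquad(2\alpha-|\nu|,\ 2\beta-h+|\nu|),
\]
where $|\nu|=\sum_i\nu_i$. The last row need not be integral. These arrays play the role of $\mathcal N$ in (\ref{eq:Q}).

\begin{theorem}\label{th:1F1}
For all $d$ and all real $\alpha,\beta>(h-1)/2$, the vector $(G_\nu)$ satisfies (\ref{eq:pf1}) for $1\le i\le q$, with $\phi=(y_1,\ldots,y_q,0)$ and $\lambda=(1,0)$. The holonomic rank of $F(y)$ is exactly $\prod_{i=1}^q(d_i+1)$.
\end{theorem}

For $q=1$, a system of size $h+1$ for the distribution of $\tr U$ goes back to \cite{Davis}.

\begin{proof}
First let $2\alpha$ and $2\beta$ be integers not less than $h$. Take $p=2\alpha+2\beta$, $\Theta=\diag(Y,0)$ and $K=\diag(I_{2\alpha},0)$. The tables are then exactly the above arrays. The upper left $h\times h$ block $U$ of the projection $M=HKH^\top$ has distribution $\mu$, and $T=\tr YU$.

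Multiply the first $2\alpha$ columns of $H$ on the left by $\tilde Z=\diag(Z,I)$, and call the result $\tilde H$. Expansion of $\det\tilde H$ gives
\[
 \sum_nw_n(H)\prod_{i\le q}z_i^{n_{i1}}=\det(\tilde HH^\top)
 =\det(I-M+\tilde ZM)=\det(I-U+ZU).
\]
Thus (\ref{eq:wnu}) is the vector of Theorem~\ref{th:pf}, and the equations hold.

Next, the mean of any polynomial in $U$ is a rational function of $(\alpha,\beta)$. Indeed, by orthogonal invariance it suffices to consider zonal polynomials $\mathcal C_\tau$. Their means are $\mathcal C_\tau(I)(\alpha)_\tau/(\alpha+\beta)_\tau$, where $(\cdot)_\tau$ is the generalised Pochhammer polynomial \citep[Section 7.2]{Muirhead}. So after clearing denominators, each Taylor coefficient of (\ref{eq:pf1}) in $y$ is an equality of rational functions of $(\alpha,\beta)$. It holds at all pairs of large half-integers, and hence identically.

The rank is therefore at most $\prod_i(d_i+1)$. Let the $y_i$ be positive and such that the numbers $D_\nu=\sum_i\nu_iy_i$ are distinct. Appendix~\ref{ap:B} shows that $T=\tr YU$ satisfies (\ref{eq:exp}) with $\gamma_\nu\ne0$ for every $\nu$. Lemmas~\ref{le:order} and~\ref{le:ray} now give the lower bound.
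\end{proof}

For a Wishart matrix with $N>h-1$ degrees of freedom and covariance $\Sigma$, the distribution function of the largest root at $x$ is an elementary factor times $F$, with $\alpha=(h+1)/2$, $\beta=N/2$ and $Y=x\Sigma^{-1}/2$ \citep[equation (4)]{HNTT}. Theorem~\ref{th:1F1} covers every positive definite $\Sigma$.

\section{Implementation issues}

We return to (\ref{eq:C}) with real parameters. The HG algorithm needs an accurate starting vector, and it needs errors to stay small along the curve. Both follow from the signs in (\ref{eq:Q}). Inequalities between vectors are meant entrywise.

\subsection{Initial values}

Put $\delta=\min_nD_n$ and $\Delta=\max_nD_n-\delta$, and define
\[
 g^{(0)}=\pi,\qquad g^{(s)}=(sI-Q/2)^{-1}(D-\delta I)g^{(s-1)}\quad(s\ge1).
\]

\begin{lemma}\label{le:series}
We have $G(\phi,\lambda)\ge e^\delta\pi>0$ and, for every $N\ge1$,
\[
 0\le G-e^\delta\sum_{s<N}g^{(s)}\le\Big(\sum_{s\ge N}\frac{\Delta^s}{s!}\Big)G.
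\]
\end{lemma}

\begin{proof}
Multiplying (\ref{eq:ray}) by $t$ and letting $t\to0$ gives $Q\pi=0$. For $\tau\ge0$ the matrix $e^{\tau Q/2}$ is non-negative with column sums one. Hence $(sI-Q/2)^{-1}=\int_0^\infty e^{-s\tau}e^{\tau Q/2}d\tau$ exists, is non-negative and maps $\pi$ to $\pi/s$. By induction, $0\le g^{(s)}\le\Delta^s\pi/s!$. By (\ref{eq:ray}), the $g^{(s)}$ are the Taylor coefficients of the entire function $e^{-\delta t}\bar G(t)$. Both claims follow at $t=1$.
\end{proof}

Replacing $\phi$ by $t_0\phi$ with $t_0\Delta\le1$ gives a starting vector with relative error at most $2/N!$ in every entry, whatever the dimension. No zonal polynomials are required.

\subsection{The HG method}

\begin{theorem}\label{th:stable}
Let $(\phi(\tau),\lambda(\tau))$, $0\le\tau\le1$, be a smooth real curve on which all gaps $|\phi_i-\phi_j|$ and $|\lambda_a-\lambda_b|$ are positive and non-decreasing. Let $\tilde G$ solve the restriction of (\ref{eq:pf1}) and (\ref{eq:pf2}) to this curve. If $|\tilde G-G|\le\varepsilon G$ at $\tau=0$, then the same inequality holds for all $\tau$. In particular $|\sum_n\tilde G_n-C|\le\varepsilon C$.
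\end{theorem}

\begin{proof}
The coefficient matrix of the ODE is
\[
 \frac{dD}{d\tau}+\frac12\sum_{i<j}Q_{ij}\frac{d\log|\phi_i-\phi_j|}{d\tau}
 +\frac12\sum_{a<b}Q^{ab}\frac{d\log|\lambda_a-\lambda_b|}{d\tau}.
\]
Its off-diagonal entries are non-negative. Multiplying a solution by $e^{c\tau}$ with $c$ large makes the whole matrix non-negative, so Picard iteration shows that non-negative initial vectors stay non-negative. Apply this to the two solutions $\varepsilon G\pm(\tilde G-G)$.
\end{proof}

The ray from $(t_0\phi,\lambda)$ to $(\phi,\lambda)$, with $0<t_0<1$, satisfies the hypothesis. Every parameter value can therefore be reached along a curve on which a relative error made at one step is not amplified by the equation afterwards.

\section{Discussion}

The Pfaffian system for the sphere is the case of contingency tables with column sums $(1,p-1)$. For every Stiefel or Grassmann manifold and all multiplicities, the number of tables is exactly the size that a Pfaffian equation for the constant requires. This number is moderate when there are few distinct eigenvalues or few columns. Where it is large, Theorem~\ref{th:min} shows that another choice of the vector $G$ cannot help, although it places no restriction on methods of other kinds.

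Two matters are left open. For the exceptional fixed values of $\lambda$ excluded in Theorem~\ref{th:min}(c), the system remains valid, but the rank in $\phi$ can drop, as in Remark~\ref{re:res}, and we have not determined it. Also, the error bounds of Section 4 concern the series and the exact flow. We have not compared particular ODE solvers numerically.

\appendix
\section*{Appendices}

\section{Stationary phase on the orthogonal group}\label{ap:A}

We prove Lemma~\ref{le:sp}. Let $O_d=\prod_iO(d_i)$ and $O_m=\prod_aO(m_a)$ be the centralisers of $\Theta$ and $K$. The function $T$ is invariant under $O_d$ on the left and $O_m$ on the right.

By (\ref{eq:L}), $H$ is critical if and only if $M=HKH^\top$ is block diagonal with blocks $I_1,\ldots,I_q$. Let $Z_n$ be the set of critical points at which the $i$th block has the eigenvalue $\lambda_a$ with multiplicity $n_{ia}$, for all $i$ and $a$. These sets partition the critical set, and $T=D_n$ on $Z_n$. Diagonalising the blocks shows that $Z_n=O_dWO_m$, where $W$ is the permutation matrix with $W_{u\sigma(u)}=1$ for some $\sigma$ of type $n$. In particular $Z_n$ is a non-empty compact submanifold.

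For a skew-symmetric matrix $S$,
\[
 T(e^SW)=D_n-\sum_{u<v}(\theta_u-\theta_v)(\kappa_{\sigma(u)}-\kappa_{\sigma(v)})S_{uv}^2+O(\|S\|^3).
\]
The Hessian thus has $\ell_n^-$ negative and $\ell_n^+$ positive eigenvalues. Its kernel is spanned by the directions $(u,v)$ with $\theta_u=\theta_v$ or $\kappa_{\sigma(u)}=\kappa_{\sigma(v)}$, and these span the tangent space of $Z_n$. By invariance, the Hessian is non-degenerate transversally to $Z_n$ at all its points, with constant signature.

Take a partition of unity. The part away from the critical set is $O(|t|^{-N})$ for every $N$. Near $Z_n$, apply the stationary phase expansion in the transversal variables, with the point of $Z_n$ as a parameter \citep[Section 7.7]{Hor}. For a non-degenerate critical point in $\ell$ variables with Hessian $A$, this is an expansion in integer powers of $1/|t|$ with leading factor
\[
 e^{\ii tD_n}(2\pi/|t|)^{\ell/2}e^{\pm\ii\pi\,\mathrm{signature}(A)/4}|\det A|^{-1/2}
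\]
times the amplitude at the point. Integration over $Z_n$ gives the lemma, and $\omega_n$ has a positive density on $Z_n$.

\section{Stationary phase for the matrix beta distribution}\label{ap:B}

Let $Y$ be positive definite and $T=\tr YU$. We verify (\ref{eq:exp}) for $\int T^je^{\ii tT}d\mu$.

Consider the vector field $V(U)=U(I-U)$. Its flow moves each eigenvalue by the logistic equation, so it preserves $\{0<U<I\}$ for all times. Since
\[
 V\log\det U=\tr(I-U),\qquad V\log\det(I-U)=-\tr U,
\]
the divergence $v$ of $V$ with respect to $\mu$ is a polynomial. Differentiating the change of variables formula along the flow gives $\int(Vg+vg)d\mu=0$ for every $g$ that is smooth near $\{0\le U\le I\}$. On this set $VT=\tr(YU(I-U))$ is positive unless $U$ is a projection. By repeated integration by parts, an amplitude vanishing near the projections contributes $O(t^{-N})$ for every $N$.

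Fix $k\in\{0,\ldots,h\}$. Near the projections of rank $k$ we use the smooth tubular coordinates $U=P+A-B$. Here $P$ is a projection of rank $k$, and $A$ and $B$ are symmetric operators on its kernel and image. The domain becomes $A>0$, $B>0$, and $d\mu$ is a positive smooth multiple of
\[
 \det(A)^{\alpha-(h+1)/2}\det(B)^{\beta-(h+1)/2}\,dA\,dB\,dP .
\]
Let $Y_0$ and $Y_1$ be the compressions of $Y$ to the kernel and image of $P$. They are positive definite and smooth in $P$. Substitute
\[
 A=\xi Y_0^{-1/2}A_1Y_0^{-1/2},\quad B=\eta Y_1^{-1/2}B_1Y_1^{-1/2},\quad \tr A_1=\tr B_1=1,
\]
so that $T=\tr YP+\xi-\eta$. In local orthonormal frames, $A_1$ and $B_1$ range over fixed bounded sets. Their determinant weights are integrable, since the exponents exceed $-1$. After integrating them out, the localised integral is
\[
 \int\!\!\int_0^\infty\!\!\int_0^\infty T^je^{\ii tT}\xi^{\rho'-1}\eta^{\rho''-1}\Psi(P,\xi,\eta)\,d\xi\,d\eta\,dP,
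\]
where $\rho'=(h-k)(\alpha-k/2)$ and $\rho''=k(\beta-(h-k)/2)$. The function $\Psi$ is smooth and compactly supported, and $\Psi(P,0,0)>0$. The variable $\xi$ is omitted if $k=h$, and $\eta$ is omitted if $k=0$; for each variable present, the corresponding exponent $\rho'$ or $\rho''$ is positive.

For smooth compactly supported $g$ and $\rho>0$, we have the endpoint expansion \citep[Section 2.8]{Erd}
\[
 \int_0^\infty e^{\pm\ii t\xi}\xi^{\rho-1}g(\xi)d\xi\sim
 \sum_{s\ge0}\frac{g^{(s)}(0)}{s!}\Gamma(\rho+s)e^{\pm\ii\pi(\rho+s)/2}t^{-\rho-s},
\]
with each remainder controlled by finitely many derivatives of $g$. Applying it in $\xi$ and $\eta$ gives the expansion
\[
 \sum_{s\ge0}t^{-\rho'-\rho''-s}\int\psi_s(P)e^{\ii t\tr YP}dP,
\]
where the $\psi_s$ are smooth and $\psi_0=c\,(\tr YP)^j\Psi(P,0,0)$, with $c\ne0$ independent of $j$.

Finally, apply Lemma~\ref{le:sp} on $O(h)$ with $\Theta=Y$ and $K=\diag(I_k,0)$. The tables correspond to the vectors $\nu$ with $|\nu|=k$, and the critical values are the $D_\nu$. The leading coefficient for $\nu$ is $\gamma_\nu D_\nu^j$, where
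$|\gamma_\nu|=|c|\int\Psi(P,0,0)\,d\omega_\nu>0$. Summation over $k=0,\ldots,h$ gives (\ref{eq:exp}) with every $\nu$ present.

\begin{thebibliography}{99}

\bibitem[Bagyan and Richards(2024)]{BR}
Bagyan, A. and Richards, D. (2024). Complete asymptotic expansions for the normalizing constants of high-dimensional matrix Bingham and matrix Langevin distributions. arXiv:2402.08663.

\bibitem[Chen and Tanaka(2020)]{CT}
Chen, Y. and Tanaka, K. (2020). Maximum likelihood estimation of the Fisher--Bingham distribution via efficient calculation of its normalizing constant. arXiv:2004.14660.

\bibitem[Davis(1970)]{Davis}
Davis, A. W. (1970). On the null distribution of the sum of the roots of a multivariate beta distribution. {\em Ann. Math. Statist.} 41.

\bibitem[Drachov and Morozov(2026)]{DM}
Drachov, Y. and Morozov, A. (2026). Itzykson--Zuber correlators: Ward identities and non-symmetric functions. arXiv:2612.16307.

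\bibitem[Duistermaat et al.(1983)]{DKV}
Duistermaat, J. J., Kolk, J. A. C. and Varadarajan, V. S. (1983). Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups. {\em Compositio Math.} 49.

\bibitem[Dunkl(1991)]{Dunkl}
Dunkl, C. F. (1991). Integral kernels with reflection group invariance. {\em Canad. J. Math.} 43.

\bibitem[Erd\'elyi(1956)]{Erd}
Erd\'elyi, A. (1956). {\em Asymptotic Expansions}. Dover.

\bibitem[Hashiguchi et al.(2013)]{HNTT}
Hashiguchi, H., Numata, Y., Takayama, N. and Takemura, A. (2013). The holonomic gradient method for the distribution function of the largest root of a Wishart matrix. {\em J. Multivariate Anal.} 117. arXiv:1201.0472.

\bibitem[H\"ormander(1983)]{Hor}
H\"ormander, L. (1983). {\em The Analysis of Linear Partial Differential Operators I}. Springer.

\bibitem[Kent(1994)]{Kent}
Kent, J. T. (1994). The complex Bingham distribution and shape analysis. {\em J. Roy. Statist. Soc. B} 56.

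\bibitem[Kume et al.(2013)]{KPW}
Kume, A., Preston, S. P. and Wood, A. T. A. (2013). Saddlepoint approximations for the normalizing constant of Fisher--Bingham distributions on products of spheres and Stiefel manifolds. {\em Biometrika} 100.

\bibitem[Kume and Sei(2018)]{KS}
Kume, A. and Sei, T. (2018). On the exact maximum likelihood inference of Fisher--Bingham distributions using an adjusted holonomic gradient method. {\em Stat. Comput.} 28.

\bibitem[Morikawa(2026)]{Mor}
Morikawa, O. (2026). Resurgence of Itzykson--Zuber integrals beyond the unitary group: Stokes constants from Dunkl kernels. arXiv:2612.20536.

\bibitem[Muirhead(1982)]{Muirhead}
Muirhead, R. J. (1982). {\em Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Nakayama et al.(2011)]{hgd}
Nakayama, H., Nishiyama, K., Noro, M., Ohara, K., Sei, T., Takayama, N. and Takemura, A. (2011). Holonomic gradient descent and its application to the Fisher--Bingham integral. {\em Adv. Appl. Math.} 47.

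\bibitem[Noro(2016)]{Noro}
Noro, M. (2016). System of partial differential equations for the hypergeometric function ${}_1F_1$ of a matrix argument on diagonal regions. {\em Proc. ISSAC 2016}. See also the {\em n\_wishartd User's Manual}, edition 1.0.

\bibitem[Sei and Kume(2015)]{SK}
Sei, T. and Kume, A. (2015). Calculating the normalising constant of the Bingham distribution on the sphere using the holonomic gradient method. {\em Stat. Comput.} 25. arXiv:1304.7973.

\bibitem[Simper(2022)]{Simper}
Simper, M. (2022). Random transpositions on contingency tables. arXiv preprint.

\bibitem[Tarasov and Varchenko(2002)]{TV}
Tarasov, V. and Varchenko, A. (2002). Duality for Knizhnik--Zamolodchikov and dynamical equations. {\em Acta Appl. Math.} 73.

\end{thebibliography}

\end{document}
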